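\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\\}

\begin{document}

\title{The exact sample size for fixed-precision estimation in adaptive logistic trials with many covariates\\[4mm]
\large Running headline: CARA designs with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covariate-adjusted response-adaptive (CARA) trial tries to give each subject the better treatment and also to estimate the treatment effects with a prescribed precision. At a fixed precision the sample size is proportional to the number $p$ of covariates, and the classical theory based on Fisher information does not apply. We determine the exact limit of the attainable precision in this regime, for logistic responses, normal covariates and \emph{every} allocation rule. No smoothness, positivity or convergence of the allocation probabilities is assumed. The precision is the unique solution of an integral equation, which the design enters only through the fitted log odds of the subjects it sends to each treatment. We give a stopping rule that attains this precision, and a matching minimax lower bound. The smallest weighted sum of sample size and treatment failures, over all designs, stopping rules and estimates, is then the value of a deterministic control problem. For two exchangeable treatments, we show that favoring the better one shortens the trial if the overall success rate is below one half, and lengthens it if the rate is above one half.
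\end{abstract}

\section{Introduction}

When treatments interact with covariates, the better treatment differs from one subject to another. A CARA design responds to this ethical concern by allocating each subject according to his or her covariates and the responses seen so far (Zhang et al.\ 2007; Bandyopadhyay et al.\ 2007). The same trial must also estimate the treatment effects. With binary responses the two aims interact, because the information in a response depends on its success probability.

Chang and Park (2011) set the goal of reaching a prescribed precision with the fewest subjects, while favoring the better treatment without harming the estimates. Following Chow and Robbins (1965), they stop when the Wald ellipsoid is small enough. They justify this rule for a given smooth allocation function, with the number $p$ of covariates fixed and the radius $\delta$ tending to zero. Their motivation, however, comes from genomic covariates and targeted drugs. There $p$ is large, $\delta$ is dictated by clinical needs, and the sample size is a bounded multiple of $p$. In this regime the maximum likelihood estimate is biased and Fisher information misstates its variability, even for independent data (Sur and Cand\`es 2019). The number of subjects needed, and its dependence on the allocation rule, require a different theory.

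Three lines of work come close. For independent observations, Barbier et al.\ (2019) found the exact optimal error in generalized linear models with proportionally many covariates. For adaptive data, Khamaru et al.\ (2021), Lin et al.\ (2023) and Shen et al.\ (2026) study linear models. So do Singhvi et al.\ (2026), who obtain exact proportional limits for Gaussian bandits, where the limiting posterior variance is the same for all policies. Finally, adaptive sampling with binary responses has been analyzed for the perceptron by the nonrigorous replica method (Seung et al.\ 1992; see also Cui et al.\ 2020). We know of no rigorous determination of the optimal error that combines binary responses, full adaptivity and proportionally many covariates.

The difficulty is that the usual proofs delete one subject and use the independence of the rest. In a CARA trial, one subject may influence every later allocation. We avoid deletion altogether. We prove that the posterior laws of the subjects' linear predictors have a common shape \emph{simultaneously for all assignments and all responses}, hence for whichever ones the trial produces. This leaves an unknown location for each subject. Its distribution is then forced by a deconvolution argument.

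In this paper we use these two steps to find the precision of every CARA design, the optimal time to stop it, and the best balance of ethics and efficiency. Section 2 gives the precision equation and the stopping rule. Section 3 treats the choice of allocation. Section 4 is a discussion, and all theorems are proved in the Appendix.

\section{Sequential Estimation of Treatment Effects}

Subject $m$ has covariates $\xi_m\in\R^p$, receives treatment $A_m\in\{1,\dots,K\}$, and has response $Y_m\in\{0,1\}$. Given the past, $\xi_m$ and $A_m=k$, the probability of a success is
\[
 \mu(\alpha_k+\xi_m'\theta_k),\qquad \mu(x)=1/(1+e^{-x}).
\]
Let $\theta$ be the $p\times K$ matrix with columns $\theta_k$. A \emph{design} chooses $A_m$ as any measurable function of the past, $\xi_m$ and an independent randomizer $U_m$. Put $\mathcal F_m=\sigma(\xi_i,U_i,A_i,Y_i:i\le m)$, and let $F_m=\sum_{i\le m}(1-Y_i)$ count the failures. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. As $p\to\infty$, we assume the following.
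\begin{itemize}
\item[] (C1) The $\xi_m$ are independent $N(0,I_p)$, $K$ and $\alpha$ are fixed, and $\theta'\theta\to\Gamma$, a positive definite matrix.
\item[] (C2) The analysis uses working values $(\hat\alpha,\hat\Gamma)$ that converge to $(\alpha,\Gamma)$.
\end{itemize}
We treat the working values as nonrandom; Remark 2 shows how to estimate them. Normal covariates with known mean and covariance are covered by standardization. The norm of the error in $\theta_1-\theta_2$ is then the root mean square error in the covariate part of a subject's log odds ratio.

A design could have the true $\theta$ built into it, so a statement about all designs needs an average over directions. Let $\bar P$ be the law of the trial when $\theta$ is first replaced by a uniformly random rotation of itself. Call a design \emph{invariant} if its allocations are unchanged when all covariates undergo a common rotation. The designs simulated by Chang and Park are invariant. For an invariant design, the allocations, responses, stopping times and errors of our procedure have the same law under $\bar P$ as under $P_\theta$. Our conclusions about them therefore hold \emph{for every sequence $\theta$} satisfying (C1).

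For $x\in\R^K$ put $\ell_{k,y}(x)=\log(1+e^{\hat\alpha_k+x_k})-y(\hat\alpha_k+x_k)$ and $\ell_i=\ell_{A_i,Y_i}$. Let $\nu_m$ be the distribution on $\R^{p\times K}$ with density proportional to $e^{-\mathcal H}$, where
\begin{equation}\label{gibbs}
 \mathcal H(\vartheta)=\frac p2\tr(\vartheta\hat\Gamma^{-1}\vartheta')+\sum_{i\le m}\ell_i(\vartheta'\xi_i).
\end{equation}
Our estimate and its $K\times K$ error matrix are
\[
 \hat\theta_m=\int\vartheta\,d\nu_m,\qquad
 V_m=\int(\vartheta-\hat\theta_m)'(\vartheta-\hat\theta_m)\,d\nu_m .
\]

The fitted predictors of an arriving subject are $W_m=\hat\theta_{m-1}'\xi_m\in\R^K$. With $Q_m=\hat\theta_m'\hat\theta_m$, standardize them by writing $W_m=Q_{m-1}^{1/2}Z_m$. On the kernel of $Q_{m-1}$, complete $Z_m$ with standard normal variables taken from $U_m$. The $Z_m$ are then independent $N(0,I_K)$.

A \emph{profile} is a measurable map $\pi(s,z)$, $s\ge0$, $z\in\R^K$, into the probability vectors on $\{1,\dots,K\}$. We identify it with the measure $\pi_k(s,z)\,ds\,N(0,I_K)(dz)$. Its \emph{index design} gives subject $m$ treatment $k$ with probability $p\int_{(m-1)/p}^{m/p}\pi_k(s,Z_m)\,ds$. Index designs are invariant.

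Let $G$ be standard normal. For $w\in\R$ and $0\le v\le u$, define
\begin{gather*}
 M(w,v)=E\mu(w+\sqrt v\,G),\qquad
 \mathcal I(w,v)=\frac{\{\partial_wM(w,v)\}^2}{M(w,v)\{1-M(w,v)\}},\\
 \Psi(w,u,v)=E\,\mathcal I(w+\sqrt{u-v}\,G,\,v).
\end{gather*}
The \emph{precision equation} of a profile $\pi$ is
\begin{equation}\label{main}
\begin{split}
 V(t)^{-1}&=\Gamma^{-1}+\diag\{\Lambda_1(t),\dots,\Lambda_K(t)\},\\
 \Lambda_k(t)&=\int_0^tE\Big[\pi_k(s,Z)\,\Psi\big(\alpha_k+W_k(s),V_{kk}(s),V_{kk}(t)\big)\Big]ds,
\end{split}
\end{equation}
where $Z\sim N(0,I_K)$ and $W(s)=\{\Gamma-V(s)\}^{1/2}Z$. A solution is required to be continuous, and nonincreasing in the positive semidefinite order. Its failure curve is
\begin{equation}\label{fail}
 F(t)=\int_0^t\sum_kE\Big[\pi_k(s,Z)\big\{1-M(\alpha_k+W_k(s),V_{kk}(s))\big\}\Big]ds .
\end{equation}

Fix any horizon $L<\infty$, and summarize the first $Lp$ subjects by
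\[
 \mathcal T_p=\Big(\frac1p\sum_{m\le Lp}\delta_{(m/p,Z_m,A_m)},\ \ (V_{\lfloor tp\rfloor})_{t\le L},\ \ (F_{\lfloor tp\rfloor}/p)_{t\le L}\Big).
\]
We use the bounded Lipschitz distance for the measure and the uniform distance for the two paths.

\begin{theorem}\label{t1}
Under (C1) and (C2), the following hold.
\begin{itemize}
\item[] (i) For every profile $\pi$, equation \eqref{main} has exactly one solution $V^\pi$. With $F^\pi$ its failure curve, the set $\mathcal S$ of triples $(\pi,V^\pi,F^\pi)$ on $[0,L]$ is compact.
\item[] (ii) For every sequence of designs, the distance from $\mathcal T_p$ to $\mathcal S$ tends to zero in $\bar P$-probability.
\item[] (iii) For the index design of $\pi$, $\mathcal T_p\to(\pi,V^\pi,F^\pi)$ in probability.
\item[] (iv) Suppose that treatment $k$ is given with probability $\phi_k(W_m,V_{m-1})$, where $\sqrt{\phi_k}$ is Lipschitz on $\R^K\times\mathcal V$ for every compact set $\mathcal V$ of positive definite matrices. Then $\mathcal T_p$ converges in probability to the unique triple in $\mathcal S$ that satisfies $\pi(s,Z)=\phi(W(s),V(s))$.
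\end{itemize}
\end{theorem}

Parts (ii) and (iii) identify everything that a CARA design can achieve. A design may use all $p$ covariates and the whole history in any way it likes. In the limit it behaves like a possibly random index design, which looks at only $K$ numbers per subject.

\begin{remark}\rm
The weight $\Psi(w,u,v)$ belongs to a subject who entered with fitted log odds $w$ when the error variance was $u$, and whose response is used when that variance has fallen to $v$. The classical Fisher weight is $\Psi(w,0,0)=\mu(w)\{1-\mu(w)\}$. If allocation ignores the covariates, then $\Lambda_k(t)=\Psi(\alpha_k,\Gamma_{kk},V_{kk}(t))\int_0^t\pi_k\,ds$. For $K=1$ this recovers the fixed-point equation of Barbier et al.\ (2019) for a normal prior.
\end{remark}

\begin{remark}\rm
An initial randomized sample of $m_0$ subjects per treatment, with $\sqrt p\ll m_0\ll p$, supplies (C2) by the method of moments (compare Kong and Valiant 2018). Put $\sigma_k=\Gamma_{kk}^{1/2}$ and $c_k=E\dot\mu(\alpha_k+\sigma_kG)$. Let $b_k$ and $\tilde b_k$ be the means of $Y\xi$ over two halves of group $k$. Since $E(Y\xi)=\{c_k+o(1)\}\theta_k$ and $\Cov(Y\xi)\preceq I_p$,
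\[
 b_k'\tilde b_l=c_kc_l\Gamma_{kl}+o(1)+O_P(m_0^{-1/2}+\sqrt p/m_0).
\]
With the success rate, this estimates the pair $(E\mu(\alpha_k+\sigma_kG),\sigma_kc_k)$. That pair is the gradient of the strictly convex function $E\log(1+e^{\alpha_k+\sigma_kG})$ of $(\alpha_k,\sigma_k)$, so it can be inverted continuously. Consistent estimates of $\alpha$, the $c_k$ and $\Gamma$ follow. Their law is unaffected by rotating $\theta$. If the initial sample is used for nothing else, the theorems apply conditionally on them.
\end{remark}

\subsection{Contrasts and the stopping rule}

Let $\gamma=\theta H$, where $H$ is a fixed nonzero matrix with $K$ rows. Thus $H=I_K$ gives all the effects, and for $K=2$ the choice $H=(1,-1)'$ gives the treatment-covariate interaction. We seek a confidence set contained in a ball of radius $\delta$, such as an ellipsoid with longest axis at most $2\delta$. Put $\hat\gamma_m=\hat\theta_mH$ and
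\[
 \tau_\delta=\inf\{m:\tr(H'V_mH)\le\delta^2\},\qquad r^\pi(t)=\{\tr(H'V^\pi(t)H)\}^{1/2}.
\]

\begin{theorem}\label{t2}
Under (C1) and (C2), the following hold under $\bar P$ for every sequence of designs.
\begin{itemize}
\item[] (i) $\max_{m\le Lp}\big|\,|\hat\gamma_m-\gamma|-\{\tr(H'V_mH)\}^{1/2}\big|\to0$ in probability.
\item[] (ii) For all stopping times $\tau\le Lp$, all $\mathcal F_\tau$-measurable estimates $\tilde\gamma$ and every $\epsilon>0$,
\[
 \bar P\big(|\tilde\gamma-\gamma|\le\delta,\ \tau<\tau_{\delta+\epsilon}\big)\to0 .
\]
\item[] (iii) Suppose that $\mathcal T_p\to(\pi,V^\pi,F^\pi)$, that $r^\pi$ is strictly decreasing, and that $r^\pi(t_\delta)=\delta$ for some $t_\delta<L$. Then, in probability,
\[
 \tau_\delta/p\to t_\delta,\qquad F_{\tau_\delta}/p\to F^\pi(t_\delta),\qquad |\hat\gamma_{\tau_\delta}-\gamma|\to\delta .
\]
\end{itemize}
\end{theorem}

In the setting of (iii), stopping at $\tau_{\delta'}$ with $\delta'$ slightly below $\delta$ gives a ball of radius $\delta$ whose coverage tends to one. If the trial stops by time $(t_\delta-\epsilon)p$, every such ball has average coverage, and hence worst-case coverage over the rotations of $\theta$, tending to zero. Thus $t_\delta p$ is the sample size of the design, whatever the nominal confidence level.

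\section{Treatment Allocation}

\subsection{The optimal balance of ethics and efficiency}

Charge one unit for each subject and a further $\eta\ge0$ units for each failure. Define
\begin{equation}\label{control}
 c(\delta,\eta)=\inf\{t+\eta F^\pi(t):\ \pi\text{ a profile},\ t\ge0,\ r^\pi(t)\le\delta\}.
\end{equation}
This is a deterministic problem in which $p$ does not appear.

\begin{theorem}\label{t3}
Under (C1) and (C2), the infimum in \eqref{control} is finite and attained. Moreover, for each $\epsilon>0$:
\begin{itemize}
\item[] (i) For all designs, stopping times $\tau$ and $\mathcal F_\tau$-measurable estimates $\tilde\gamma$,
\[
 \bar P\big(|\tilde\gamma-\gamma|\le\delta,\ \ \tau+\eta F_\tau\le\{c(\delta,\eta)-\epsilon\}p\big)\to0 .
\]
\item[] (ii) There are an index design and a $\delta'<\delta$ such that, with $\tau=\tau_{\delta'}$, for every sequence $\theta$ satisfying (C1),
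\[
 P_\theta\big(|\hat\gamma_\tau-\gamma|\le\delta,\ \ \tau+\eta F_\tau\le\{c(\delta,\eta)+\epsilon\}p\big)\to1 .
\]
\end{itemize}
\end{theorem}

In particular, $c(\delta,0)p$ is the minimum sample size over all CARA trials. The design in (ii) depends on the parameters only through $(\alpha,\Gamma)$.

\subsection{Application to two treatments}

Let $K=2$, $\alpha_1=\alpha_2=\alpha_0$, $\Gamma_{11}=\Gamma_{22}$ and $H=(1,-1)'$. The ethical target of Bandyopadhyay et al.\ (2007), evaluated at our estimate, is
\begin{equation}\label{ethical}
 \phi_1(w,V)=J\{(w_1-w_2)/T(V)\},\qquad \phi_2=1-\phi_1 .
\end{equation}
Here $J$ is the logistic or normal distribution function, and $T(V)$ is either a constant $T_0>0$ or $T_0(H'VH)^{1/2}$. The second choice corresponds to the varying tuning parameter that Chang and Park studied by simulation. For $0<\delta^2<H'\Gamma H$ put
\[
 \lambda_\delta=\frac2{\delta^2}-\frac1{\Gamma_{11}-\Gamma_{12}},\qquad
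 v_\delta=\big[(\Gamma^{-1}+\lambda_\delta I_2)^{-1}\big]_{11},\qquad
 t^0_\delta=\frac{2\lambda_\delta}{\Psi(\alpha_0,\Gamma_{11},v_\delta)} .
\]

\begin{theorem}\label{t4}
Assume (C1) and (C2). Under equal randomization $\tau_\delta/p\to t_\delta^0$ in probability. Under \eqref{ethical}, $\tau_\delta/p$ converges in probability to a finite constant $t_\delta$, and
\[
 t_\delta<t^0_\delta\ \text{ if }\alpha_0<0,\qquad
 t_\delta=t^0_\delta\ \text{ if }\alpha_0=0,\qquad
 t_\delta>t^0_\delta\ \text{ if }\alpha_0>0 .
\]
In all three cases the limiting proportion of failures is strictly smaller under \eqref{ethical} than under equal randomization.
\end{theorem}

The success rate under randomization is below one half exactly when $\alpha_0<0$. In that case ethical allocation improves both aims of the trial, for every $\delta$ and $T_0$. Both designs give each treatment half of the subjects, so the group sizes alone do not determine the precision.

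\section{Discussion}

Equation \eqref{main} replaces the Fisher information matrix for logistic CARA trials with many covariates. It yields the sample size of a given design before the trial starts, and it reduces the search over all designs to \eqref{control}. It also covers selective sampling from a stream: take $\Gamma$ diagonal and regard one treatment as the decision not to request a response.

The results are first-order limits, and we have not examined their finite-sample accuracy by simulation. The proofs use the normality of the covariates. The lower bounds range over all directions of $\theta$, so they do not exclude gains from sparsity. We also have no closed form for the minimizer in \eqref{control}.

\section*{Appendix A}

Constants $c,C>0$ may depend on $K$, $L$, $\alpha$, $\Gamma$ and fixed test functions, but not on $p$, the assignments or the responses. Brackets $\av{\cdot}$ denote expectation under a measure of the form \eqref{gibbs}, and a bar denotes centering under it. In Lemmas 1--3, $\Cov$ and $\Var$ refer to the same measure. Put $x_i=\vartheta'\xi_i$. Let $\Xi$ be the matrix with rows $\xi_i'$, for the at most $Lp$ subjects under consideration. With $B=2+\sqrt L$, the standard bound for Gaussian matrices gives $P(\|\Xi\|\le B\sqrt p)\to1$.

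The Hessian of $\mathcal H$ is at least $cpI$. We use the following consequences (Bakry et al.\ 2014), in the manner of Talagrand (2011, Chapter 3). For smooth $g$,
\begin{equation}\label{poin}
 \Var g\le Cp^{-1}\av{|\nabla g|^2}.
\end{equation}
For $1$-Lipschitz $g$,
\begin{equation}\label{conc}
 \nu_m(|g-\av g|>\epsilon)\le2e^{-cp\epsilon^2}.
\end{equation}
Also, the squared $2$-Wasserstein distance from a law $\nu$ to $\nu_m$ is at most $Cp^{-2}\int|\nabla\log(d\nu/d\nu_m)|^2d\nu$. In particular $\av{|\bar\vartheta|^2}\le C$.

\begin{lemma}\label{basic}
If $\|\Xi\|\le2B\sqrt p$, then for all assignments and responses
\[
 |\hat\theta_m|\le C,\qquad cI_K\preceq V_m\preceq CI_K,\qquad |V_m-V_n|\le C\sqrt{|m-n|/p}.
\]
\end{lemma}

\pf{Lemma \ref{basic}}
We have $|\nabla\ell_i|\le1$ and $\|\nabla^2\ell_i\|\le1/4$. The identity $\av{\nabla\mathcal H}=0$ reads $p\hat\theta_m\hat\Gamma^{-1}=-\sum_i\xi_i\av{\nabla\ell_i}'$, whose right side has norm at most $\|\Xi\|\sqrt m$. This proves the first bound. The Cram\'er--Rao inequality bounds the covariance of $\vartheta$ below by $\av{\nabla^2\mathcal H}^{-1}\succeq(Cp)^{-1}I$, which proves the second. Finally, $|\nabla\log(d\nu_n/d\nu_m)|^2\le\|\Xi\|^2|m-n|$. The Wasserstein distance between $\nu_m$ and $\nu_n$ is therefore at most $C\sqrt{|m-n|/p}$, and the third bound follows. \hfill$\square$

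\subsection*{A.1\quad An identity valid for all assignments and responses}

Chatterjee (2010) obtained Stein identities for the local fields of a spin glass by Gaussian integration by parts in the disorder. We need such an identity uniformly over exponentially many measures. This is possible because the vector field used in the integration by parts has bounded norm.

\begin{lemma}\label{stein}
Fix $n\le Lp$ and $f\in C_c^\infty(\R^K)$. For any labels $(k_i,y_i)_{i\le n}$, form the measure \eqref{gibbs} and its error matrix $V$, and set
\begin{gather*}
 \rho_i=\av{\nabla\ell_i(x_i)},\qquad \omega_i=\av{x_i}+V\rho_i,\\
 D_i=\big\langle\{x_i-\omega_i+V\nabla\ell_i(x_i)\}f(x_i)-V\nabla f(x_i)\big\rangle .
\end{gather*}
Then
\[
 E\Big[1\{\|\Xi\|\le B\sqrt p\}\ \max_{\rm labels}\ \sum_{i\le n}|D_i|\Big]\le Cp^{3/4}.
\]
\end{lemma}

\pf{Lemma \ref{stein}}
Fix a coordinate $a\le K$. Let $\sigma$ consist of the labels and of signs $\varepsilon_i=\pm1$; there are $(4K)^n$ choices. With $f_i=\varepsilon_if(x_i)$, put
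\[
 S_\sigma(\Xi)=\sum_i\varepsilon_iD_{ia}
 =\sum_i\Big\{\Cov(x_{ia},f_i)+\sum_bV_{ab}\big[\Cov(\partial_b\ell_i,f_i)-\av{\partial_bf_i}\big]\Big\}.
\]
It suffices to bound $\max_\sigma S_\sigma$, which is nonnegative. We work on $\{\|\Xi\|\le2B\sqrt p\}$.

\emph{Step 1: $S_\sigma$ is nearly a Gaussian divergence.} Let $u_i=\av{\bar\vartheta_af_i}\in\R^p$, where $\vartheta_a$ is column $a$ of $\vartheta$. Applying \eqref{poin} to linear functions gives $|u_i|\le Cp^{-1/2}$. Thus $u^\sigma=(u_i)_{i\le n}$ satisfies $|u^\sigma|\le C$. Clearly $\xi_i'u_i=\Cov(x_{ia},f_i)$. With $R_{ab}=\bar\vartheta_a'\vartheta_b$, differentiation under the integral gives
\[
 \operatorname{div}_{\xi_i}u_i=\sum_b\Big\{\av{R_{ab}\,\partial_bf_i}-\av{R_{ab}\,\bar f_i\,\partial_b\ell_i}+u_i'\av{\vartheta_b\,\partial_b\ell_i}\Big\}.
\]
Here $\av{R_{ab}}=V_{ab}$, and $\Var R_{ab}\le C/p$ by \eqref{poin} and Lemma \ref{basic}. The last term in braces is $O(p^{-1/2})$. Hence
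\begin{equation}\label{div}
 \Big|S_\sigma-\sum_i(\xi_i'u_i-\operatorname{div}_{\xi_i}u_i)\Big|\le C\sqrt p .
\end{equation}

\emph{Step 2: $|\nabla_\Xi S_\sigma|\le C\sqrt p$.} Let $\partial$ denote differentiation in the direction of a matrix with rows $e_i'$ and Frobenius norm one. Then $\partial\mathcal H=\sum_i\nabla\ell_i(x_i)'\vartheta'e_i$. Its gradient in $\vartheta$ has norm at most $\sqrt n+\|\Xi\||\vartheta|$, so $\Var(\partial\mathcal H)\le C$.

Let $g=\sum_i\beta_ig_i(x_i)$, with constants $\beta_i$ and smooth, uniformly Lipschitz $g_i$. Then $|\partial g|\le C|\beta||\vartheta|$, and $\Var g\le C|\beta|^2$ by \eqref{poin}. Therefore
\[
 |\partial\av g|=|\av{\partial g}-\Cov(g,\partial\mathcal H)|\le C|\beta| .
\]
Similarly, $|\partial V_{ab}|=|\Cov(\bar\vartheta_a'\bar\vartheta_b,\partial\mathcal H)|\le Cp^{-1/2}$.

Now $S_\sigma$ is a polynomial in $V$ and in the averages, at each $x_i$, of the Lipschitz functions $x_af$, $x_a$, $f$, $f\partial_b\ell_i$, $\partial_b\ell_i$ and $\partial_bf$. Its partial derivatives in $V$ are $O(p)$. Its other partial derivatives form a vector of norm $O(\sqrt p)$, because $\sum_i|\av{x_i}|^2\le\|\Xi\|^2|\hat\theta_n|^2\le Cp$. The chain rule completes this step.

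\emph{Step 3: the maximum.} Let $w_\sigma=e^{\lambda S_\sigma}/\sum_{\sigma'}e^{\lambda S_{\sigma'}}$ with $\lambda=p^{1/4}$. The entropy of these weights is at most $n\log(4K)$, so
\[
 \max_\sigma S_\sigma\le\sum_\sigma w_\sigma S_\sigma+Cp/\lambda .
\]
By Step 2, $\sum_\sigma|\nabla w_\sigma|\le C\lambda\sqrt p$. Take a $1$-Lipschitz function $\chi(\Xi)\in[0,1]$ that equals one for $\|\Xi\|\le B\sqrt p$ and zero for $\|\Xi\|\ge2B\sqrt p$. By \eqref{div} and Gaussian integration by parts,
\[
 E\sum_\sigma\chi w_\sigma S_\sigma\le C\sqrt p+E\sum_\sigma\nabla(\chi w_\sigma)\cdot u^\sigma\le C\lambda\sqrt p .
\]
Thus $E[\chi\max_\sigma S_\sigma]\le Cp^{3/4}$. \hfill$\square$

\subsection*{A.2\quad The arriving subjects}

Let $\theta^\circ$ have independent $N(0,\hat\Gamma/p)$ rows, and let $\Gamma_p$ be the true value of $\theta'\theta$. We realize $\bar P$ by running the trial with the parameter
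\[
 \theta=\theta^\circ(\theta^{\circ\prime}\theta^\circ)^{-1/2}\Gamma_p^{1/2},
\]
which has the required uniform distribution. By (C1) and (C2), $E|\theta-\theta^\circ|^2\to0$. Write $x_i^\circ=\theta^{\circ\prime}\xi_i$ and $o_i=(i/p,Z_i,A_i)$.

\begin{lemma}\label{bayes}
Let $n=\lfloor tp\rfloor\le Lp$ and $u\in\R^K$, let $\psi$ be bounded and Lipschitz, and let the matrices $d_m$ be $\mathcal F_m$-measurable. The following tend to zero in $\bar P$-probability:
\begin{itemize}
\item[] (a) $\max_{m\le Lp}\big|\,|\theta H-d_m|-\{\tr(H'V_mH)+|\hat\theta_mH-d_m|^2\}^{1/2}\big|$;
\item[] (b) $p^{-1}\sum_{i\le n}\psi(o_i)\{e^{\mathrm iu'(x_i^\circ-W_i)}-e^{-u'V_{i-1}u/2}\}$;
\item[] (c) $p^{-1}\sum_{i\le n}\psi(o_i,x_i^\circ)\{Y_i-\mu(\hat\alpha_{A_i}+x^\circ_{i,A_i})\}$;
\item[] (d) $p^{-1}\sum_{i\le n}\{\psi(o_i,Y_i,x_i^\circ)-\int\psi(o_i,Y_i,x_i)\,d\nu_n\}$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{bayes}}
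Let $P^\circ$ be the joint law of $\theta^\circ$ and the first $Lp$ subjects when the trial is run with $(\hat\alpha,\theta^\circ)$. The Kullback--Leibler divergence between Bernoulli laws with log odds $x$ and $\tilde x$ is at most $(x-\tilde x)^2/8$. By the chain rule, the divergence of $\bar P$ from $P^\circ$ is at most
\[
 Cp\{|\alpha-\hat\alpha|^2+E|\theta-\theta^\circ|^2\}=o(p).
\]
Hence $\bar P(\mathcal E)\le\{o(p)+\log2\}/\log\{1/P^\circ(\mathcal E)\}$ for every event $\mathcal E$. It is thus enough to show that deviations of a fixed size have exponentially small $P^\circ$-probability. In (a) we may replace $\theta$ by $\theta^\circ$. Under $P^\circ$, the conditional law of $\theta^\circ$ given $\mathcal F_m$ is $\nu_m$, whatever the design.

For (a), the function $|\vartheta H-d_m|$ is $\|H\|$-Lipschitz. The square root in (a) is its $L^2(\nu_m)$ norm, which is within $Cp^{-1/2}$ of its mean. Apply \eqref{conc} and a union bound over $m$. For (d), the function $p^{-1}\sum_i\psi(o_i,Y_i,\vartheta'\xi_i)$ is $C$-Lipschitz when $\|\Xi\|\le B\sqrt p$, so \eqref{conc} applies again. Part (c) follows from Azuma's inequality in the filtration $\mathcal F_i\vee\sigma(\theta^\circ)$.

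In (b), Azuma's inequality lets us replace term $i$ by its conditional mean $\Phi_i(\theta^\circ)$. With brackets and centering referring to $\nu_{i-1}$, and $\varsigma=u'V_{i-1}u$,
\[
 \Phi_i(\vartheta)=E_{\xi_i,U_i}\big[\psi(o_i)\{e^{\mathrm i\xi_i'\bar\vartheta u}-e^{-\varsigma/2}\}\big].
\]
This function is $\mathcal F_{i-1}$-measurable and $C$-Lipschitz. As in Diaconis and Freedman (1984), for independent draws $\vartheta^1,\vartheta^2$,
\begin{align*}
 |\av{\Phi_i}|^2&\le C\,E_\xi\big|\av{e^{\mathrm i\xi'\bar\vartheta u}}-e^{-\varsigma/2}\big|^2\\
 &=C\big\{\av{e^{-|(\vartheta^1-\vartheta^2)u|^2/2}}-2e^{-\varsigma/2}\av{e^{-|\bar\vartheta u|^2/2}}+e^{-\varsigma}\big\}.
\end{align*}
The two squared norms have means $2\varsigma$ and $\varsigma$, and variances $O(1/p)$ by \eqref{poin}. So $\av{\Phi_i}\to0$ uniformly. By \eqref{conc}, $P^\circ(\max_i|\Phi_i(\theta^\circ)|>\epsilon)$ is exponentially small. \hfill$\square$

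\subsection*{A.3\quad The precision equation}

For $v>u$, set $\Psi(w,u,v)=\Psi(w,u,u)$.

\begin{lemma}\label{psi}
(a) $0<\Psi\le1$, and $\log\Psi$ is Lipschitz. (b) As functions of $v$, $\Psi$ is nonincreasing and $v\Psi$ is nondecreasing. (c) For $0<v<u$, $\Psi$ is even in $w$ and strictly decreasing in $|w|$.
\end{lemma}

\pf{Lemma \ref{psi}}
Consider the positive functions $g$ with $|g^{(j)}|\le C_jg$ for all $j$. This class contains $\mu$, $1-\mu$ and $\dot\mu$. It is closed under products and quotients, and under Gaussian smoothing with the same constants. Since $\partial_vM=\partial_w^2M/2$, each of $\partial_w\mathcal I$, $\partial_w^2\mathcal I$ and $\partial_v\mathcal I$ is bounded in absolute value by $C\mathcal I$. Hence $|\nabla\Psi|\le C\Psi$, and $\log\Psi$ is Lipschitz.

Let $x\sim N(w,u)$, and let $y$ be Bernoulli with mean $\mu(x)$. Observe also a Brownian motion with drift $x$ up to time $a-1/u$, where $a=1/v$. Given this path alone, $x\sim N(\omega,v)$, where $\omega\sim N(w,u-v)$. Given the path and $y$, let $\rho$ be the conditional mean of $\mu(x)-y$, and $\Sigma$ the conditional variance of $x$. The score of $y$ for $\omega$ is $-\rho$, so $\Psi=E\rho^2\le1$. By Jensen's inequality, $E\rho^2$ is nondecreasing in $a$.

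Integration by parts shows that the conditional mean of $x$ is $\omega-v\rho$. Hence $v=E\Sigma+v^2\Psi$, that is, $v\Psi=1-aE\Sigma$. The derivative of the minimum mean square error in Gaussian noise is $dE\Sigma/da=-E\Sigma^2$ (Guo et al.\ 2011, applied given $y$). Also $\Sigma\le1/a$, since the likelihood of $y$ is log-concave. Thus $aE\Sigma$ is nondecreasing in $a$. This proves (a) and (b).

For (c), fix $v$ and write $f=\partial_wM$. The function $\mathcal I$ is even. It vanishes at infinity, because $f\le M(1-M)$ gives $\mathcal I\le f$. At a critical point of $\mathcal I$, direct differentiation gives
\[
 \partial_w^2\mathcal I=2\mathcal I\,(\mathcal I+h),\qquad h=\partial_w^2f/f .
\]
Since $\dddot\mu=\dot\mu(1-6\dot\mu)$, $h(w)$ is the mean of the increasing function $1-6\dot\mu(x)$ under the density on $x>0$ proportional to $\dot\mu(x)e^{-x^2/(2v)}\cosh(xw/v)$. These densities have monotone likelihood ratio in $w\ge0$, so $h$ is nondecreasing there.

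If $\mathcal I$ failed to be nonincreasing on $[0,\infty)$, it would have a local minimum $w_1\ge0$ and a local maximum $w_2>w_1$ with $\mathcal I(w_1)<\mathcal I(w_2)$. Then $(\mathcal I+h)(w_1)\ge0\ge(\mathcal I+h)(w_2)$, a contradiction. Finally, with $\varphi$ the $N(0,u-v)$ density and $w>0$,
\[
 \partial_w\Psi=\int_0^\infty\partial_x\mathcal I(x,v)\{\varphi(w-x)-\varphi(w+x)\}\,dx<0 .\qquad\square
\]

\begin{lemma}\label{unique}
Equation \eqref{main} has at most one solution on $[0,L]$. The same is true when $\pi(s,Z)$ is replaced by $\phi(W(s),V(s))$, with $\phi$ as in Theorem \ref{t1}(iv).
\end{lemma}

\pf{Lemma \ref{unique}}
Take two solutions, marking the second with a tilde. Both have $0\le\Lambda_k\le L$. Put $D=\diag(\Lambda_k^{1/2})$ and $e(t)=|D(t)-\tilde D(t)|$. By the Woodbury identity, $\Gamma-V=NN'$, where $N=\Gamma D(I+D\Gamma D)^{-1/2}$ is smooth in $D$. The map $N\mapsto(NN')^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami 1981). Therefore
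\begin{equation}\label{lip}
 |V(s)-\tilde V(s)|\le Ce(s),\qquad |W(s)-\tilde W(s)|\le Ce(s)|Z| .
\end{equation}

Fix $t$. Let $g_k(v)$ be the integral in \eqref{main} with $v$ in place of $V_{kk}(t)$. By \eqref{lip} and Lemma \ref{psi}(a),
\[
 \epsilon:=\sup_{k,v}|g_k(v)-\tilde g_k(v)|\le C\int_0^te(s)\,ds .
\]
Let $\kappa\ge1$ be the smallest number with $V(t)\preceq\kappa\tilde V(t)$. Lemma \ref{psi}(b) gives $g_k(\tilde V_{kk}(t))\le\kappa g_k(V_{kk}(t))$, so
\[
 \tilde V(t)^{-1}\preceq\kappa V(t)^{-1}-(\kappa-1)\Gamma^{-1}+\epsilon I_K .
\]
If $\kappa>1$, then $\kappa V(t)^{-1}-\tilde V(t)^{-1}$ is singular by minimality, whence $\kappa-1\le\epsilon\|\Gamma\|$. Exchanging the two solutions, we obtain $|V(t)-\tilde V(t)|\le C\int_0^te$.

Now $\Lambda_k(t)^{1/2}$ is the $L^2$ norm, in $(s,Z)$, of $(\pi_k\Psi)^{1/2}$. The functions $\sqrt\Psi$ and $\sqrt{\phi_k}$ are bounded and Lipschitz. The triangle inequality and \eqref{lip} give
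\[
 e(t)^2\le C\int_0^te(s)^2ds+C|V(t)-\tilde V(t)|^2\le C\int_0^te(s)^2ds .
\]
Gronwall's inequality yields $e=0$. \hfill$\square$

\subsection*{A.4\quad Proofs of the theorems}

\pf{Theorem \ref{t1}}
Put the trials for all $p$ on one probability space. We prove the following claim for an arbitrary sequence of designs.

\begin{quote}
$(*)$ Every subsequence has a further subsequence along which, almost surely, $(\mathcal T_p)$ is relatively compact and every limit point $(\pi,V,F)$ consists of a profile, a solution of \eqref{main}, and its failure curve.
\end{quote}

\emph{Step 1: passing to a limit.} Lemma \ref{bayes}(a) with $d_m=0$, and polarization, show that $\max_m|Q_m+V_m-\Gamma|\to0$ in probability. Lemma \ref{stein} holds for all labels at once, so $p^{-1}\sum_i|D_i|\to0$ in probability for the labels of the trial. Choose a subsequence along which these convergences and those of Lemma \ref{bayes}(b)--(d) hold almost surely, for rational $t$ and $u$ and countable dense families of test functions. We may also require that eventually $\|\Xi\|\le B\sqrt p$, and that the empirical measure of $(i/p,Z_i)$ converges to $ds\,N(0,I_K)(dz)$.

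Fix such a sample point. By Lemma \ref{basic} and the Arzel\`a--Ascoli argument, $(\mathcal T_p)$ is relatively compact. Pass to a subsequence with limit $(\pi,V,F)$. Then $\pi$ is a profile, and $V$ is continuous and positive definite.

Fix a rational $t>0$ and let $n=\lfloor tp\rfloor$. Take $\omega_i$ and $\rho_i$ from Lemma \ref{stein}, computed under $\nu_n$, and define
\[
 \mathcal M_p=\frac1p\sum_{i\le n}\delta_{(o_i,Y_i,\omega_i,\rho_i)}\otimes(\text{law of }x_i\text{ under }\nu_n).
\]
By Lemma \ref{basic}, the second moments of $x$ and $\omega$ under $\mathcal M_p$ are bounded, and $|\rho|\le1$. Along a further subsequence, $\mathcal M_p$ converges weakly to a measure $\mathcal M$ with coordinates $(o,y,\omega,\rho,x)$, where $o=(s,z,k)$. Integrals of continuous functions with linear growth in $(x,\omega)$ converge too. In the limit, $\ell=\ell_{k,y}$ has intercept $\alpha_k$. Write $\varphi_V$ for the $N(0,V)$ density, and put
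\[
 w=\{\Gamma-V(s)\}^{1/2}z,\qquad q_y(\omega,V)=\int\varphi_V(x-\omega)e^{-\ell_{k,y}(x)}dx .
\]
Thus $q_1(\omega,V)=M(\alpha_k+\omega_k,V_{kk})=1-q_0(\omega,V)$.

\emph{Step 2: two descriptions of $\mathcal M$.} By Lemma \ref{bayes}(d), the $(o,y,x)$-marginal of $\mathcal M$ is the limit of the empirical measure of $(o_i,Y_i,x_i^\circ)$. Since $W_i=Q_{i-1}^{1/2}Z_i$, parts (b) and (c) identify it. Given $o$, the pair $(x,y)$ has density
\begin{equation}\label{entry}
 \varphi_{V(s)}(x-w)\,e^{-\ell_{k,y}(x)} .
\end{equation}
In particular, $F(t)=\mathcal M(y=0)$ is given by \eqref{fail}.

Next let $\mathcal U(x)=\frac12(x-\omega)'V(t)^{-1}(x-\omega)+\ell(x)$. Multiply $D_i$ by a compactly supported continuous function of $(o_i,Y_i,\omega_i,\rho_i)$, average, and pass to the limit. The conditional law $\zeta$ of $x$ given $(o,y,\omega,\rho)$ then satisfies
\[
 \int(f\nabla\mathcal U-\nabla f)\,d\zeta=0\qquad\text{for all }f\in C_c^\infty(\R^K).
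\]
This says that $e^{\mathcal U}\zeta$ has zero distributional gradient. Hence $\zeta$ has density
\begin{equation}\label{exit}
 \varphi_{V(t)}(x-\omega)\,e^{-\ell_{k,y}(x)}\big/q_y(\omega,V(t)).
\end{equation}
Passing to the limit in the definition of $\rho_i$ in the same way gives
\begin{equation}\label{score}
 \rho=\int\nabla\ell\,d\zeta=-\nabla_\omega\log q_y(\omega,V(t)).
\end{equation}

\emph{Step 3: deconvolution.} Let $\mathcal K$ be the conditional law of $\omega$ given $(o,y)$. Compute the density of $x$ given $(o,y)$ from both \eqref{entry} and \eqref{exit}, and cancel $e^{-\ell}$. The result is
\[
 \varphi_{V(s)}(x-w)=\int\varphi_{V(t)}(x-\omega)\,\tilde{\mathcal K}(d\omega),\qquad
 \tilde{\mathcal K}(d\omega)=\frac{q_y(w,V(s))}{q_y(\omega,V(t))}\,\mathcal K(d\omega).
\]
Integration over $x$ shows that $\tilde{\mathcal K}$ is a probability measure. Characteristic functions then show that $V(s)\succeq V(t)$ and $\tilde{\mathcal K}=N(w,V(s)-V(t))$. This holds for almost every $s\le t$, so by continuity $V$ is nonincreasing. Moreover, given $o$, the triple $(\omega,x,y)$ is the Markov chain
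\begin{equation}\label{chain}
 \omega\sim N(w,V(s)-V(t)),\quad x\sim N(\omega,V(t)),\quad y\sim{\rm Bernoulli}\{\mu(\alpha_k+x_k)\}.
\end{equation}

\emph{Step 4: closing the equation.} Integration by parts under $\nu_n$ gives $\av{\bar\vartheta'\nabla\mathcal H}=pI_K$. Since $\bar x_i=x_i-\omega_i+V_n\rho_i$, this reads
\[
 V_n\hat\Gamma^{-1}+\int(x-\omega+V_n\rho)\nabla\ell(x)'\,d\mathcal M_p=I_K .
\]
Let $p\to\infty$. By \eqref{chain}, $\nabla\ell$ has mean zero given $(o,\omega,x)$, so the term in $x-\omega$ vanishes. By \eqref{score}, $\int\rho\nabla\ell'\,d\mathcal M=\int\rho\rho'\,d\mathcal M$. Hence
\[
 V(t)^{-1}=\Gamma^{-1}+\int\rho\rho'\,d\mathcal M .
\]
Only coordinate $k$ of $\rho$ is nonzero. By \eqref{score} and \eqref{chain}, its mean square given $(o,\omega)$ is $\mathcal I(\alpha_k+\omega_k,V_{kk}(t))$. Averaging over $\omega$ gives $\Psi(\alpha_k+w_k,V_{kk}(s),V_{kk}(t))$. This is \eqref{main} for rational $t$, and by continuity for all $t$. The claim $(*)$ is proved.

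\emph{Step 5: conclusion.} For the index design of $\pi$, the law of large numbers shows that the first component of $\mathcal T_p$ converges to $\pi$. So $(*)$ gives the existence of a solution, and Lemma \ref{unique} gives uniqueness and (iii). Part (ii) is immediate from $(*)$. In (iv), the martingale law of large numbers shows that every limit point satisfies $\pi(s,Z)=\phi(W(s),V(s))$, and Lemma \ref{unique} applies.

For compactness, take profiles $\pi^j$. By (iii), there are increasing $p_j$ such that, under the index design of $\pi^j$, $\mathcal T_{p_j}$ is within $1/j$ of $(\pi^j,V^{\pi^j},F^{\pi^j})$ with probability at least $1-2^{-j}$. Applying $(*)$ to these designs gives a subsequence of the triples that converges in $\mathcal S$. \hfill$\square$

\pf{Theorem \ref{t2}}
Part (i) is Lemma \ref{bayes}(a) with $d_m=\hat\gamma_m$. With $d_m=\tilde\gamma\,1\{\tau=m\}$, the same lemma gives
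\begin{equation}\label{lower}
 |\tilde\gamma-\gamma|\ge\{\tr(H'V_\tau H)\}^{1/2}-o_P(1),
\end{equation}
which proves (ii). Part (iii) follows from (i), uniform convergence of the paths, and the strict crossing of the level $\delta$ at $t_\delta$. \hfill$\square$

\pf{Theorem \ref{t3}}
Under equal randomization, Remark 1 and Lemma \ref{psi}(a) show that each $\Lambda_k(t)$ grows at least linearly. So $c(\delta,\eta)$ is finite. Take $L>c(\delta,\eta)+1$. Compactness of $\mathcal S$ shows that the infimum is attained.

Suppose that (i) fails. The event in (i) implies $\tau\le Lp$. By \eqref{lower} and Theorem \ref{t1}(ii), there are profiles $\pi^j$ and times $t_j\le L$ with
\[
 r^{\pi^j}(t_j)\le\delta+1/j,\qquad t_j+\eta F^{\pi^j}(t_j)\le c(\delta,\eta)-\epsilon+1/j .
\]
A convergent subsequence contradicts \eqref{control}.

For (ii), take a minimizer $(\pi,t)$ and let $\pi$ be equal randomization after time $t$. By uniqueness, the solution on $[0,t]$ is unchanged. Since $\Psi$ is positive and nonincreasing in $v$, every $\Lambda_k$ increases strictly after $t$. Hence $r^\pi(t+h)<\delta$ for $h>0$. Choose $h<\min\{1,\epsilon/(1+\eta)\}$ and $\delta'\in(r^\pi(t+h),\delta)$. By Theorem \ref{t1}(iii), with probability tending to one, the index design has $\tau_{\delta'}\le(t+h)p$ and satisfies the cost bound. Theorem \ref{t2}(i) gives the coverage. Invariance transfers both statements from $\bar P$ to $P_\theta$. \hfill$\square$

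\pf{Theorem \ref{t4}}
For $g=\sqrt J$, both $\dot g(x)$ and $x\dot g(x)$ are bounded. So Theorem \ref{t1}(iv) applies to \eqref{ethical}, as it does to equal randomization. By symmetry and uniqueness, $\Lambda_1=\Lambda_2=\lambda$ and $V_{11}=V_{22}=v$. Since $E\phi_1(W(s),V(s))=1/2$, Lemma \ref{psi} shows that $\lambda(t)$ increases strictly to infinity. Also
\[
 H'V(t)H=2\big/\{(\Gamma_{11}-\Gamma_{12})^{-1}+\lambda(t)\}.
\]
By Theorem \ref{t2}(iii), $\tau_\delta/p$ converges to the time $t_\delta$ at which $\lambda=\lambda_\delta$ and $v=v_\delta$.

Put $j_s(w)=E[\phi_1(W(s),V(s))\mid W_1(s)=w]-1/2$. As $W_1(s)\sim N(0,\Gamma_{11}-v(s))$, equation \eqref{main} at $t_\delta$ becomes
\[
 \lambda_\delta=\frac{t_\delta}2\Psi(\alpha_0,\Gamma_{11},v_\delta)+\int_0^{t_\delta}E\big[j_s(W_1(s))\,\Psi(\alpha_0+W_1(s),v(s),v_\delta)\big]ds .
\]
For equal randomization $j_s=0$, which gives $t_\delta^0$. For \eqref{ethical} and $s>0$, the variables $W_1(s)-W_2(s)$ and $W_1(s)$ are positively correlated. So $j_s$ is odd, and positive on $(0,\infty)$. By Lemma \ref{psi}(c), for $w>0$ and $s<t_\delta$ the difference
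\[
 \Psi(\alpha_0+w,v(s),v_\delta)-\Psi(\alpha_0-w,v(s),v_\delta)
\]
has the sign of $-\alpha_0$. The integral therefore has that sign, and the three comparisons follow.

Finally, the integrand in \eqref{fail} equals
\[
 1-M(\alpha_0,\Gamma_{11})-2E\big[j_s(W_1(s))\,M(\alpha_0+W_1(s),v(s))\big].
\]
The last expectation is zero under equal randomization. Under \eqref{ethical} it is positive, because $M$ is strictly increasing in its first argument. \hfill$\square$

\section*{References}
\begin{description}\small
\item Araki, H. and S. Yamagami (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 89--96.
\item Bakry, D., I. Gentil, and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Bandyopadhyay, U., A. Biswas, and R. Bhattacharya (2007). A covariate adjusted two-stage allocation design for binary responses in randomized clinical trials. \emph{Stat. Med.} 26, 4386--4399.
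\item Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116, 5451--5460.
\item Chang, Y.-c. I. and E. Park (2011). Sequential estimation for covariate-adjusted response-adaptive designs. arXiv:1106.3814.
\item Chatterjee, S. (2010). Spin glasses and Stein's method. \emph{Probab. Theory Related Fields} 148, 567--600.
\item Chow, Y. S. and H. Robbins (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
\item Cui, H., L. Saglietti, and L. Zdeborov\'a (2020). Large deviations for the perceptron model and consequences for active learning. In \emph{Mathematical and Scientific Machine Learning}.
\item Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
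\item Guo, D., Y. Wu, S. Shamai, and S. Verd\'u (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2371--2385.
\item Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. In \emph{Advances in Neural Information Processing Systems} 31.
\item Lin, L., M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
\item Seung, H. S., M. Opper, and H. Sompolinsky (1992). Query by committee. In \emph{Proc. Fifth Workshop on Computational Learning Theory}, 287--294.
\item Shen, Z., H. Zenati, N. Kallus, A. Gretton, K. Khamaru, and A. Bibaut (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
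\item Singhvi, P., Y. Zou, and A. Bhattacharjee (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.
\item Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 14516--14525.
\item Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\item Zhang, L.-X., F. Hu, S. H. Cheung, and W. S. Chan (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. \emph{Ann. Statist.} 35, 1166--1182.
\end{description}

\end{document}
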